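\documentclass[letterpaper, 10 pt, conference]{ieeeconf}
\let\proof\relax
\let\endproof\relax
\usepackage{amsmath,amssymb,amsthm}
\usepackage{algorithm,algorithmic}
\usepackage{cite}
\renewcommand{\theenumi}{(\roman{enumi})}
\renewcommand{\labelenumi}{\theenumi}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{remark}
\newtheorem{remark}{Remark}
\newcommand{\N}{\mathcal{N}}
\newcommand{\real}{\mathbb{R}}
\newcommand{\longthmtitle}[1]{\mbox{} \textit{(#1):}}

\title{A Short Convergence Proof for High Order Tuners\\ with Box Constraints}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
High-order tuners are momentum algorithms used in adaptive control and convex optimization. Parashar, Srivastava and Annaswamy introduced a tuner whose time-varying gains keep the iterates in a box. Their main theorem asserts feasibility, decrease of a quadratic Lyapunov function, and convergence of the loss. In this paper, we show that the last two assertions are false as stated, identify the condition on the gains that each one lacks, and give a short proof of the corrected theorem. The proof allows a wider range of step sizes and yields convergence of the iterates themselves. If the steps are clipped coordinatewise, the same proof gives all three assertions with unit gains. Elementary examples show that neither condition can be dropped for the original algorithm.
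\end{abstract}

\section{Introduction}
High Order Tuners (HT) originate in adaptive control~\cite{morse,gaudio1}. A discrete-time HT was shown to be stable for linear regression in~\cite{gaudio2} and for smooth convex losses in~\cite{moreu}, and was applied to constrained problems in~\cite{cdc}. In~\cite{psa}, equality constraints are eliminated by variable reduction, and gains $a_k,b_{k+1}$ shorten the two gradient steps of the HT so that it stays in a box where the reduced loss is convex. The main result~\cite[Theorem III.3]{psa} states that all gains below certain caps give feasibility, Lyapunov stability and convergence to the optimal value. Its proof, which adapts that of~\cite[Theorem 2]{moreu}, compares loss values at several points and then states a seven-term estimate without derivation. We know of no simpler published argument.

That theorem cannot be proved as printed, because it bounds the gains only from above. The proposed Lyapunov function can increase, and there are problems on which no choice of gains gives both feasibility and convergence. We prove the Lyapunov assertion when $b_{k+1}\ge 4\beta(1-\beta)\gamma a_k^2$, and the convergence assertion when $\sum_k b_{k+1}/\N_k=\infty$. Here $\beta,\gamma$ are the fixed gains and $\N_k$ is the normalizing signal. The first condition is sharp up to a factor depending only on $\beta$. The second is necessary and sufficient for every loss, whenever the two states of the tuner start at the same non-optimal point.

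The proof rests on two observations. First, the Lyapunov estimate follows from the identity for the squared norm of a convex combination, with no comparison of loss values between iterates. Second, the triangle inequality shows that the offset between the two states is at most half the scaled gradient, up to a geometric transient. The HT is therefore a gradient method with a bounded relative error, however the gains vary.

The view that momentum with small steps follows the gradient is known: it is expressed through attracting invariant manifolds in~\cite{farazmand,kovachki}. Our offset bound is an elementary substitute for such a manifold. Gradient methods with errors are classical~\cite{bertsekas}, and our final step is the standard quasi-Fej\'er argument~\cite{combettes}. Momentum methods with time-varying parameters and square-summable steps are treated in~\cite{vidyasagar}. The Lyapunov function is the one used in~\cite{gaudio2,moreu,psa}.

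Section II sets out the problem and the algorithm. Section III proves the corrected theorem, followed by a converse and a clipped variant. Section IV gives the counterexamples, and Section V concludes.

\subsection*{Notation}
We write $\|\cdot\|$ for the Euclidean norm and the induced matrix norm, $x^i$ for the $i$-th entry of $x\in\real^m$, and $\nabla_i$ for the $i$-th partial derivative.

\section{Convex Optimization over a Box}
Consider the problem
\begin{equation}\label{eq:problem}
\begin{aligned}
\min\ & l(\theta)\\
\text{s.t.}\enspace & \theta\in I=\textstyle\prod_{i=1}^m[\theta^i_{min},\theta^i_{max}],
\end{aligned}
\end{equation}
where $\theta^i_{min}<\theta^i_{max}$. The loss $l$ is continuously differentiable, convex and $L$-smooth on $I$ for some $L>0$. That is, for $x,y\in I$,
\begin{equation}\label{eq:smooth}
0\le l(y)-l(x)-\nabla l(x)^T(y-x)\le \tfrac L2\|y-x\|^2 .
\end{equation}
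As in~\cite[Section III]{psa}, the box contains a point $\theta^*$ with $\nabla l(\theta^*)=0$ (see also Remark~\ref{rem:stationary}). In that paper $I$ lies in a set $\Omega_m$ on which $l$ is convex. Iterates in $I$ are then in $\Omega_m$, and $l(\theta^*)$ is also the optimal value over $\Omega_m$.

We use smoothness through one standard inequality, due to Baillon and Haddad~\cite{bh} on the whole space and extended to open convex sets in~\cite{pav}. We include the usual proof.

\begin{proposition}\label{prop:bh}
\longthmtitle{Cocoercivity of the gradient}
For $x,y\in I$,
\begin{equation*}
\|\nabla l(x)-\nabla l(y)\|^2\le L\,(\nabla l(x)-\nabla l(y))^T(x-y).
\end{equation*}
In particular, $\nabla l$ is $L$-Lipschitz on $I$.
\end{proposition}
\begin{proof}
If $l$ is $C^2$, then $\nabla l(x)-\nabla l(y)=A(x-y)$, where $A$ is the mean Hessian on the segment. It is symmetric with spectrum in $[0,L]$, so $A^2\preceq LA$. Mollification preserves~\eqref{eq:smooth} on smaller boxes, which gives the general case for interior $x,y$. Continuity extends it to $I$.
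\end{proof}

\subsection{High Order Tuner}
Algorithm~\ref{alg} is~\cite[Algorithm 2]{psa}. Throughout, we assume
\begin{equation}\label{eq:range}
0<\beta\le1,\qquad 0<\gamma\le\beta/4,\qquad \N_k\ge L .
\end{equation}
This includes the range $\gamma<\beta(2-\beta)/(8+\beta)$ of~\cite{psa}. There $\N_k=1+H_k$, and the Hessian bound $H_k$ serves to dominate a smoothness constant $\bar L_k$ of $l$. We read it in the same way, so that one may take $L=\inf_k\N_k$.

\begin{algorithm}[H]
\caption{HT with time-varying gains~\cite{psa}}\label{alg}
\begin{algorithmic}[1]
\STATE \textbf{Input} $\theta_0,\nu_0\in I$ and $\gamma,\beta$
\FOR{$k=0,1,2,\ldots$}
\STATE $\overline\theta_k=\theta_k-\gamma\beta a_k\nabla l(\theta_k)/\N_k$
\STATE $\theta_{k+1}=(1-\beta)\overline\theta_k+\beta\nu_k$
\STATE $\nu_{k+1}=\nu_k-\gamma b_{k+1}\nabla l(\theta_{k+1})/\N_k$
\ENDFOR
\end{algorithmic}
\end{algorithm}

\subsection{Satisfaction of Box Constraints}
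Call the gains \emph{admissible} if $a_k,b_{k+1}\in[0,1]$ and $\theta_k,\overline\theta_k,\nu_k\in I$ for all $k$. Put $d_i(x)=\min\{x^i-\theta^i_{min},\,\theta^i_{max}-x^i\}$. The caps of~\cite{psa} are
\begin{equation*}
\bar a_k=\min_i\frac{\N_k\,d_i(\theta_k)}{\gamma\beta|\nabla_i l(\theta_k)|},\quad
\bar b_{k+1}=\min_i\frac{\N_k\,d_i(\nu_k)}{\gamma|\nabla_i l(\theta_{k+1})|},
\end{equation*}
where a fraction with zero denominator is $+\infty$.

\begin{proposition}\label{prop:feas}
\longthmtitle{Feasibility}
If $0\le a_k\le\min\{1,\bar a_k\}$ and $0\le b_{k+1}\le\min\{1,\bar b_{k+1}\}$ for all $k$, then all iterates lie in $I$, so the gains are admissible.
\end{proposition}
\begin{proof}
Steps 3 and 5 move each coordinate by at most its distance to the nearer endpoint. Step 4 is a convex combination. The claim follows by induction.
\end{proof}

A further rule~\cite[(24)]{psa} resets a gain to $\pm\epsilon$ on the boundary of $I$. This rule can destroy feasibility (Section~\ref{sec:scalar}). The proof in~\cite{psa} takes the gains in $(0,1]$ and the iterates in $I$, so admissible gains cover every run that it addresses.

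\section{Stability and Convergence}
We absorb the constants by setting
\begin{equation*}
g_k=\frac{\nabla l(\theta_k)}{L},\quad s_k=\frac{\gamma La_k}{\N_k},\quad t_{k+1}=\frac{\gamma Lb_{k+1}}{\N_k},
\end{equation*}
with $t_0=0$ and $\nu_{-1}=\nu_0$. For admissible gains, $s_k,t_k\in[0,\gamma]$. The two gradient steps become
\begin{equation}\label{eq:steps}
\overline\theta_k=\theta_k-\beta s_kg_k,\qquad \nu_k=\nu_{k-1}-t_kg_k .
\end{equation}
Thus $\nu$ performs gradient descent, except that the gradient is evaluated at an offset $w_k=\theta_k-\nu_{k-1}$. With $u_k=\overline\theta_k-\nu_k$, \eqref{eq:steps} and Step 4 give
\begin{equation}\label{eq:uw}
u_k=w_k+(t_k-\beta s_k)g_k,\qquad w_{k+1}=(1-\beta)u_k,
\end{equation}
and $\theta_k-\theta_{k+1}=\beta(u_k+s_kg_k)$. By Proposition~\ref{prop:bh},
\begin{align}
\|g_{k+1}-g_k\|&\le\beta\|u_k+s_kg_k\|,\label{eq:lip}\\
\|g_k\|^2&\le r_k:=g_k^T(\theta_k-\theta^*).\label{eq:r}
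\end{align}
We first show that the gradient controls the offset.

\begin{proposition}\label{prop:offset}
\longthmtitle{Bound on the offset}
Let $\rho=1-\beta/2$ and $C=2\|\theta_0-\nu_0\|$. For admissible gains and all $k\ge0$,
\begin{equation}\label{eq:offset}
2\|w_k\|\le\|g_k\|+C\rho^k .
\end{equation}
\end{proposition}
\begin{proof}
By~\eqref{eq:lip}, $\|g_{k+1}\|\ge(1-\beta\gamma)\|g_k\|-\beta\|u_k\|$. By~\eqref{eq:uw}, $\|u_k\|\le\|w_k\|+\gamma\|g_k\|$. Since $2\gamma\le\beta/2$,
\begin{align*}
2\|w_{k+1}\|-\|g_{k+1}\|&\le(2-\beta)\|u_k\|-(1-\beta\gamma)\|g_k\|\\
&\le(2-\beta)\|w_k\|-(1-2\gamma)\|g_k\|\\
&\le\rho\,(2\|w_k\|-\|g_k\|).
\end{align*}
Iterating from $2\|w_0\|-\|g_0\|\le C$ gives~\eqref{eq:offset}.
\end{proof}

The next theorem, together with Proposition~\ref{prop:feas}, is the corrected form of~\cite[Theorem III.3]{psa}. Its two parts are independent of each other.

\begin{theorem}\label{thm:main}
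\longthmtitle{Stability and convergence of the HT in a box}
Run Algorithm~\ref{alg} under~\eqref{eq:range} with admissible gains. Let $\kappa=4\beta(1-\beta)\le1$ and
\begin{equation*}
V_k=\frac{\|\nu_k-\theta^*\|^2+\|\nu_k-\theta_k\|^2}{\gamma}.
\end{equation*}
\begin{enumerate}
\item At every step with $b_{k+1}\ge\kappa\gamma a_k^2$,
\begin{equation*}
V_{k+1}-V_k\le-\frac{b_{k+1}-\kappa\gamma a_k^2}{2\N_k}\bigl(l(\theta_{k+1})-l(\theta^*)\bigr)\le0 .
\end{equation*}
\item If $\sum_k b_{k+1}/\N_k=\infty$, then $\theta_k$ and $\nu_k$ converge to a common solution of~\eqref{eq:problem}. In particular, $l(\theta_k)\to l(\theta^*)$.
\end{enumerate}
\end{theorem}
\begin{proof}
Substitute $\nu_k=\nu_{k-1}-t_kg_k$ and expand the squares. Since $\nu_{k-1}=\theta_k-w_k$ and $t_k\|g_k\|^2\le r_k/4$,
\begin{align}
\|\nu_k-\theta^*\|^2&\le\|\nu_{k-1}-\theta^*\|^2\nonumber\\
&\qquad+t_k\bigl(2\|g_k\|\|w_k\|-\tfrac74r_k\bigr),\label{eq:A}\\
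\|\nu_k-\theta_k\|^2&\le\|w_k\|^2+t_k\bigl(2\|g_k\|\|w_k\|+\tfrac14r_k\bigr).\label{eq:B}
\end{align}

(i) Add~\eqref{eq:A} and~\eqref{eq:B}, and use $4\|g_k\|\|w_k\|\le r_k+4\|w_k\|^2$ and $4t_k\le\beta$. At index $k+1$, this gives
\begin{equation}\label{eq:up}
\gamma V_{k+1}\le\|\nu_k-\theta^*\|^2+(1+\beta)\|w_{k+1}\|^2-\tfrac12t_{k+1}r_{k+1}.
\end{equation}
Next, $\theta_k-\nu_k=(1-\beta)u_k+\beta(u_k+s_kg_k)$ is a convex combination, so
\begin{equation*}
\|\theta_k-\nu_k\|^2=(1-\beta)\|u_k\|^2+\beta\|u_k+s_kg_k\|^2-\tfrac\kappa4\|s_kg_k\|^2 .
\end{equation*}
The first term is at least $(1+\beta)\|w_{k+1}\|^2$ by~\eqref{eq:uw}. The second is at least $\|g_{k+1}-g_k\|^2$ by~\eqref{eq:lip}. In the third, $\|g_k\|^2\le2r_{k+1}+2\|g_{k+1}-g_k\|^2$ by~\eqref{eq:r}. As $\kappa s_k^2\le2$, we get
\begin{equation}\label{eq:low}
\|\theta_k-\nu_k\|^2\ge(1+\beta)\|w_{k+1}\|^2-\tfrac12\kappa s_k^2r_{k+1}.
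\end{equation}
From~\eqref{eq:up} and~\eqref{eq:low},
\begin{equation*}
\gamma(V_{k+1}-V_k)\le-\tfrac12(t_{k+1}-\kappa s_k^2)\,r_{k+1}.
\end{equation*}
This proves (i), because $s_k^2\le\gamma^2a_k^2L/\N_k$ and, by convexity, $Lr_{k+1}\ge l(\theta_{k+1})-l(\theta^*)$.

(ii) Let $C'=C\sup_k\|g_k\|$, which is finite since $I$ is compact. Inserting~\eqref{eq:offset} and~\eqref{eq:r} in~\eqref{eq:A} gives
\begin{equation}\label{eq:fejer}
\|\nu_k-\theta^*\|^2\le\|\nu_{k-1}-\theta^*\|^2-\tfrac34t_k\|g_k\|^2+C'\rho^k .
\end{equation}
Hence $\sum_kt_k\|g_k\|^2<\infty$, while $\sum_kt_k=\infty$. So along some subsequence $g_k\to0$ and $\theta_k\to\hat\theta\in I$. Then $\nabla l(\hat\theta)=0$, so $\hat\theta$ solves~\eqref{eq:problem}. By~\eqref{eq:offset}, $\nu_{k-1}\to\hat\theta$ along the same subsequence.

Now~\eqref{eq:fejer} also holds with $\hat\theta$ in place of $\theta^*$. Since $\sum_k\rho^k<\infty$, the whole sequence $\nu_k$ tends to $\hat\theta$. Finally, $\|g_k\|\le\|\theta_k-\hat\theta\|\le\|w_k\|+\|\nu_{k-1}-\hat\theta\|$, so~\eqref{eq:offset} gives
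\begin{equation*}
\|w_k\|\le\|\nu_{k-1}-\hat\theta\|+C\rho^k\to0 .
\end{equation*}
Therefore $\theta_k\to\hat\theta$.
\end{proof}

\begin{remark}
Part (i) does not use compactness. With $I=\real^m$, unit gains and bounded $\N_k$, summing it reproves the stability and convergence of the unconstrained HT~\cite[Theorem 2]{moreu}. The range of $\gamma$ is larger than in~\cite{moreu}, and the constant in the decrease of $V$ is smaller.
\end{remark}

\begin{remark}\label{rem:stationary}
In part (ii), the existence of a stationary point need not be assumed. Proposition~\ref{prop:offset} does not use it. Convexity, the Lipschitz bound and~\eqref{eq:offset} give
\begin{align*}
l(\nu_{k-1})-l(\nu_k)&\ge t_k\nabla l(\nu_k)^Tg_k\\
&\ge Lt_k\|g_k\|\bigl(\|g_k\|-\|w_k+t_kg_k\|\bigr)\\
&\ge\tfrac L4t_k\|g_k\|^2-LC'\rho^k .
\end{align*}
So $\sum_kt_k\|g_k\|^2<\infty$, and some limit point of $\theta_k$ is stationary.
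\end{remark}

The rest of this section is not needed for Theorem~\ref{thm:main}. We show first that the hypothesis of part (ii) cannot be weakened.

\begin{proposition}\label{prop:necessary}
\longthmtitle{Necessity of the divergence condition}
Suppose that $\theta_0=\nu_0$ does not solve~\eqref{eq:problem}. If the gains are admissible and $\sum_kb_{k+1}/\N_k<\infty$, then $\liminf_kl(\theta_k)>l(\theta^*)$.
\end{proposition}
\begin{proof}
Let $h_k=\|\nabla l(\nu_k)\|/L$, so that $h_0>0$. Since $C=0$, we have $\bigl|h_{k-1}-\|g_k\|\bigr|\le\|w_k\|\le\|g_k\|/2$. Thus $\frac23h_{k-1}\le\|g_k\|\le2h_{k-1}$, and
\begin{equation*}
h_k\ge h_{k-1}-t_k\|g_k\|\ge(1-2t_k)h_{k-1}.
\end{equation*}
As $2t_k\le\frac12$ and $\sum_kt_k<\infty$, both $h_k$ and $\|g_k\|$ are bounded away from zero. Every solution $x$ of~\eqref{eq:problem} satisfies $\nabla l(x)^T(x-\theta^*)\le0$, and hence $\nabla l(x)=0$ by Proposition~\ref{prop:bh}. So no limit point of $\theta_k$ is a solution, and the claim follows by compactness.
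\end{proof}

The divergence condition is easy to meet when $\theta_0=\nu_0$ and the closed ball about $\theta^*$ through $\theta_0$ lies in the interior of $I$. Then~\eqref{eq:fejer} keeps $\nu_k$ in that ball, so $\bar b_{k+1}$ is bounded away from zero. For bounded $\N_k$, the choice $b_{k+1}=\min\{1,\bar b_{k+1}\}$ suffices.

In general, however, one blocked coordinate can stop all the others (Section~\ref{sec:planar}). The remedy is to shorten each coordinate separately, that is, to apply the Euclidean projection $P$ onto $I$. Projection is a standard way to retain a Lyapunov function under constraints; see~\cite{goodwin}, and~\cite{li} for general first-order methods with strongly convex losses.

\begin{proposition}\label{prop:clip}
\longthmtitle{HT with clipped steps}
Apply $P$ to the right-hand sides of Steps 3 and 5. Then all gains in $[0,1]$ are admissible and Theorem~\ref{thm:main} remains true. In particular, let $a_k=b_{k+1}=1$ and let $\N_k$ be bounded. Then for all $\theta_0,\nu_0\in I$ the iterates stay in $I$, $V_k$ is nonincreasing, and $\theta_k$ converges to a solution of~\eqref{eq:problem}.
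\end{proposition}
\begin{proof}
Feasibility is immediate. Clipping shortens each coordinate of a step without reversing it. So \eqref{eq:steps}--\eqref{eq:lip} hold with $s_k,t_k$ replaced by diagonal matrices $S_k,T_k$ with entries in $[0,s_k]$ and $[0,t_k]$. The proofs of~\eqref{eq:offset} and~\eqref{eq:low} need only $\|S_k\|\le s_k$ and $\|T_k-\beta S_k\|\le\gamma$, which hold. Inequalities~\eqref{eq:A} and~\eqref{eq:B} hold for the unclipped point $\nu_{k-1}-t_kg_k$, and $P$ does not increase its distance to $\theta^*\in I$ or to $\theta_k\in I$. The theorem follows from these four inequalities as before.
\end{proof}

\section{Counterexamples}
\subsection{A scalar example}\label{sec:scalar}
Let $l(\theta)=\theta^2/2$, $I=[-2,2]$, $\N_k=2$ and $\theta_0=\nu_0=1$. Take any $\beta<1$ and any $\gamma$ allowed in~\cite{psa}. Both caps exceed $1$ at the first step, so all $a_0,b_1\in(0,1]$ are allowed. We have $\theta_1=1-\delta$ and $\nu_1=1-\eta$, where $\delta=\kappa\gamma a_0/8$ and $\eta=\gamma b_1(1-\delta)/2$. Therefore
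\begin{equation*}
\gamma(V_1-V_0)=\delta^2-2\eta(1+\delta)+2\eta^2\ge\delta^2-\gamma b_1 .
\end{equation*}
So $V$ increases whenever $b_1<\kappa^2\gamma a_0^2/64$. This refutes the Lyapunov assertion of~\cite[Theorem III.3]{psa} and the estimate~\cite[(31)]{psa}. It also shows that the condition in Theorem~\ref{thm:main}(i) is sharp up to the factor $\kappa/64$.

Next, take $a_k=\frac12\min\{1,\bar a_k\}$ and $b_{k+1}=2^{-k-1}\min\{1,\bar b_{k+1}\}$. The iterates stay in the interior of $I$, so the gains are positive and the boundary rule is never invoked. All hypotheses of~\cite[Theorem III.3]{psa} hold, yet $l(\theta_k)\not\to l(\theta^*)$ by Proposition~\ref{prop:necessary}.

Finally, start instead from $\theta_0=\nu_0=2$. The boundary rule as printed sets $a_0=-\epsilon$, which gives $\theta_1>2$, outside the box.

\subsection{A problem on which no gains succeed}\label{sec:planar}
Let $l(x,y)=\frac12(x+y)^2$, $I=[-4,4]\times[1,3]$ and $\theta_0=\nu_0=(2,2)$. The minimum value $0$ is attained at the interior point $\theta^*=(-2,2)$. Every gradient is a multiple of $(1,1)$, so Algorithm~\ref{alg} stays on the line $x=y$ for all scalar gains, of either sign. On the part of that line inside $I$ we have $l\ge2$. Hence no rule for choosing $a_k$ and $b_{k+1}$ gives both feasibility and convergence. The clipped tuner solves this problem by Proposition~\ref{prop:clip}.

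\section{Conclusion and Future Work}
The stability and convergence assertions of~\cite[Theorem III.3]{psa} each need a lower bound on the gains $b_{k+1}$. With these bounds, stability follows from one quadratic identity, and convergence follows from a three-line estimate on the offset. With clipped steps, unit gains satisfy both bounds. Our argument compares the offset with a gradient that vanishes at the solution. Extending it to the clipped tuner when the gradient does not vanish at the constrained minimizer is a natural next step.

\begin{thebibliography}{99}
\bibitem{morse} A.~S. Morse, ``High-order parameter tuners for the adaptive control of linear and nonlinear systems,'' in \emph{Systems, Models and Feedback: Theory and Applications}, 1992, pp. 339--364.
\bibitem{gaudio1} J.~E. Gaudio, A.~M. Annaswamy, M.~A. Bolender, E.~Lavretsky, and T.~E. Gibson, ``A class of high order tuners for adaptive systems,'' \emph{IEEE Control Systems Letters}, vol.~5, 2021.
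\bibitem{gaudio2} J.~E. Gaudio, A.~M. Annaswamy, J.~M. Moreu, M.~A. Bolender, and T.~E. Gibson, ``Accelerated learning with robustness to adversarial regressors,'' in \emph{Learning for Dynamics and Control}, 2021.
\bibitem{moreu} J.~M. Moreu and A.~M. Annaswamy, ``A stable high-order tuner for general convex functions,'' \emph{IEEE Control Systems Letters}, vol.~6, pp. 566--571, 2022.
\bibitem{cdc} A.~Parashar, P.~Srivastava, A.~M. Annaswamy, B.~Dey, and A.~Chakraborty, ``Accelerated algorithms for a class of optimization problems with constraints,'' in \emph{IEEE Conference on Decision and Control}, 2022, pp. 6960--6965.
\bibitem{psa} A.~Parashar, P.~Srivastava, and A.~M. Annaswamy, ``Accelerated algorithms for a class of optimization problems with equality and box constraints,'' arXiv:2305.04433, 2023.
\bibitem{farazmand} M.~Farazmand, ``Multiscale analysis of accelerated gradient methods,'' \emph{SIAM Journal on Optimization}, vol.~30, 2020.
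\bibitem{kovachki} N.~B. Kovachki and A.~M. Stuart, ``Continuous time analysis of momentum methods,'' \emph{Journal of Machine Learning Research}, 2021, arXiv:1906.04285.
\bibitem{bertsekas} D.~P. Bertsekas and J.~N. Tsitsiklis, ``Gradient convergence in gradient methods with errors,'' \emph{SIAM Journal on Optimization}, vol.~10, no.~3, pp. 627--642, 2000.
\bibitem{combettes} P.~L. Combettes, ``Quasi-Fej\'erian analysis of some optimization algorithms,'' in \emph{Inherently Parallel Algorithms in Feasibility and Optimization and Their Applications}. Elsevier, 2001, pp. 115--152.
\bibitem{vidyasagar} M.~Vidyasagar, ``Convergence of momentum-based optimization algorithms with time-varying parameters,'' arXiv:2506.11904, 2025.
\bibitem{bh} J.-B. Baillon and G.~Haddad, ``Quelques propri\'et\'es des op\'erateurs angle-born\'es et $n$-cycliquement monotones,'' \emph{Israel Journal of Mathematics}, vol.~26, pp. 137--150, 1977.
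\bibitem{pav} P.~P\'erez-Aros and E.~Vilches, ``An enhanced Baillon--Haddad theorem for convex functions on convex sets,'' arXiv:1904.04885, 2019.
\bibitem{goodwin} G.~C. Goodwin and K.~S. Sin, \emph{Adaptive Filtering Prediction and Control}. Prentice-Hall, 1984.
\bibitem{li} M.~Li, Y.~Zhou, X.~Shen, and M.~Nagahara, ``A canonical structure for constructing projected first-order algorithms with delayed feedback,'' arXiv:2604.02762, 2026.
\end{thebibliography}
\end{document}
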